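\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\tb}{\tilde{b}}
\DeclareMathOperator{\td}{trdeg}

\title{\textbf{Linear Independence of Deep Neurons\\ Along Lines of Activation Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang constructed analytic activations for which neurons of any depth and width are linearly dependent only for trivial reasons. We show that adding a multiple of one explicit sigmoidal function $\psi_*$ gives this property to every analytic activation. More precisely, for any analytic $\sigma_0$ and all but countably many $t\in\R$, the activation $\sigma_0+t\psi_*$ has the property for all architectures, all weights and all biases at once. Its distinct non-constant neurons, together with the neurons formed from all derivatives of the activation, are even algebraically independent. If $\sigma_0$ is only smooth, the same is true for almost every $t$. In both cases $\sigma_0$ may have kinks, and then countably many exceptions do occur. In contrast, no rational activation has the property.
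\end{abstract}

\section{Introduction}

Linear relations among neurons decide when two networks compute the same function and when a network has redundant parameters. Some relations are present for every activation $\sigma$:
\begin{itemize}
\item[(a)] two neurons have the same weights and bias, once the duplicates in earlier layers are merged;
\item[(b)] two neurons are constant, because their merged weights vanish;
\item[(c)] one such constant neuron has the value zero.
\end{itemize}
We call these relations trivial. The main theorem of Zhang \cite[Theorem 4.1]{Zhang} states that there exists an analytic $\sigma$ for which the last hidden layer of a fully-connected neural network (NN) has no other relations. The activations used there grow doubly exponentially. This paper addresses the following question.
\begin{center}
\textit{How much must an arbitrary activation be changed so that only the trivial relations remain,\\ for all architectures and all parameters?}
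\end{center}

Earlier answers rely on constructions adapted to the target. Zhang obtains locally uniform approximation by changing the growth of the activation at infinity \cite[Proposition 4.1(b)]{Zhang}. For approximation on all of $\R$, the architecture is fixed, and either the parameters are bounded and kept away from the trivial relations, or there are no biases and $\sigma(0)=0$ \cite[Propositions 4.1(c), 4.2]{Zhang}. Vla\v{c}i\'c and B\"olcskei \cite{VB1} treat all architectures. For each piecewise $C^1$ target whose derivative is integrable and of bounded variation, they construct a nearby meromorphic activation with specially placed poles. Extending Fefferman \cite{Fef}, they also settle identifiability for a class of Tanh-type activations \cite{VB2}. Recently Chang and Hendi \cite{CH} proved the weak form of a conjecture of Kohn, Marchetti, Massarenti and Mella \cite{KMMM}. It gives identifiability of networks without bias for a general polynomial activation, whose degree grows quadratically with the width.

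We show that one scalar parameter and one fixed direction suffice. Put
\begin{equation}\label{eq:psi}
\psi_*(x)=\sum_{k=1}^{\infty}2^{-2^{k^2}}\,(1+e^{-x})^{-k}.
\end{equation}
This function is analytic and increasing, and it is bounded together with each of its derivatives. Our main result, Theorem \ref{thm:main}, says:
\begin{quote}
\textit{For every analytic $\sigma_0$ there is a countable set $E\subset\R$ such that, for $t\notin E$, the neurons of $\sigma_0+t\psi_*$ satisfy only trivial relations, whatever the depth, widths, weights and biases. For every smooth $\sigma_0$ the same holds with a Lebesgue null set $E$.}
\end{quote}
There is no growth condition, and regularity is needed only on a dense open set. The conclusion covers polynomial relations, derivatives of the activation, skip connections and products of neurons. It implies that the property is both residual and prevalent among smooth activations (Corollary \ref{cor:generic}).

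Counting dimensions cannot prove this, because networks have arbitrarily many parameters and the activation has one. Growth rates and singularities are not available either, because $\sigma_0$ is arbitrary and may itself be built from $\psi_*$. We work with an inequality of Ax--Schanuel type, which we call freeness, and prove that almost every point of a line is free whenever its direction is free (Theorem \ref{thm:line}). A relation at a non-exceptional value of $t$ can be deformed with $t$. We linearize the deformed relation with derivations of the field $\R$, and the resulting linear equation forces $t$ to be algebraic over a field of series that do not depend on it.

Several tools are borrowed. The use of derivations follows Ax \cite{Ax}. Schanuel conditions for a generic function are due to Zilber \cite{Zil}, and Wilkie \cite{WilL} verified one for power series of Liouville type (see also \cite{Koi}). Our Proposition \ref{prop:psi} is a version of Wilkie's result. Definition \ref{def:trans} is a pointwise form of the strong transcendence of Le Gal \cite{LeGal} (see also \cite{JKLS}). Lemma \ref{lem:deform} adapts the desingularization argument of \cite{WilM}, and its exceptional set is analogous to the exponentially algebraic numbers in \cite{BKW}. The first step of Lemma \ref{lem:pencil} is Abel's elimination method from web geometry \cite{PP}. Relations are also deformed and linearized, by different means, in \cite{CH}.

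Section \ref{sec:not} fixes notation, and Section \ref{sec:prep} contains the preparatory results. Section \ref{sec:main} proves the main theorems. Section \ref{sec:misc} treats commonly used activations and two limits to further improvement.

\section{Notations and Assumptions}\label{sec:not}

Smooth means $C^\infty$, and analytic means real analytic. We fix a dense open set $\Omega\subseteq\R$ and let $\cF(\Omega)$ be the space of functions $\sigma:\R\to\R$ that are smooth on $\Omega$. For $y\in\Omega^m$ and $S\ge1$ we write
\[
J^S\sigma(y)=\big(\sigma^{(s)}(y_v)\big)_{1\le v\le m,\ 0\le s<S}\in\R^{mS}.
\]
The coordinates of $\R^{mS}$ are denoted by $u_{v,s}$, and $\td$ is the transcendence degree over $\Q$.

We use the following facts on real algebraic sets \cite[\S2.8, \S3.3]{BCR}. The image of an algebraic set under a polynomial map lies in an algebraic set of no larger dimension. The singular points of an irreducible algebraic set $V\subseteq\R^n$ form an algebraic set of smaller dimension. At every other point of $V$, some $n-\dim V$ polynomials vanishing on $V$ have independent differentials.

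\begin{defn}[Reduced network]
A reduced network with input $x\in\R^d$ is a list of non-constant, pairwise distinct polynomials $P_v\in\R[x_1,\dots,x_d,u_1,\dots,u_{v-1}]$, $1\le v\le m$. Given $\sigma$, its preactivations are defined recursively by
\[
g_v(x)=P_v\big(x,\sigma(g_1(x)),\dots,\sigma(g_{v-1}(x))\big),
\]
and its neurons are the functions $\sigma(g_v)$.
\end{defn}

\begin{defn}[Fully-connected NN and merged parameters]\label{def:nn}
A fully-connected NN with $L\ge2$ layers and parameter $\theta$ is given by $H^{(0)}=x\in\R^d$ and
\[
H^{(l)}_j=\sigma\Big(\sum_k w^{(l)}_{jk}H^{(l-1)}_k+b^{(l)}_j\Big)\quad(1\le l<L,\ 1\le j\le m_l),\qquad
H=\sum_j a_jH^{(L-1)}_j+b.
\]
An NN without bias is the case where all biases are zero.

We divide each layer into \emph{classes} and \emph{dead} neurons. In layer $0$, each coordinate is a class and nothing is dead. If $C_1,\dots,C_r$ are the classes of layer $l-1$, the merged parameters of layer $l$ are
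\[
\tw^{(l)}_j=\Big(\sum_{k\in C_i}w^{(l)}_{jk}\Big)_{i=1}^r,\qquad
\tb^{(l)}_j=b^{(l)}_j+\sum_{k\text{ dead}}w^{(l)}_{jk}\,\sigma\big(\tb^{(l-1)}_k\big).
\]
Neuron $j$ is dead if $\tw^{(l)}_j=0$, which includes the case $r=0$. Two neurons that are not dead belong to the same class if they have the same pair $(\tw^{(l)}_j,\tb^{(l)}_j)$.
\end{defn}

\begin{remark}\label{rem:classes}
For every $\sigma$, a dead neuron is the constant $\sigma(\tb^{(l)}_j)$, and the neurons in one class are the same function. Give each hidden class a variable and the affine polynomial with coefficients $(\tw^{(l)}_j,\tb^{(l)}_j)$. These polynomials are non-constant and distinct. So the classes of all hidden layers are the neurons of a reduced network.
\end{remark}

\begin{defn}[Free activation]
An \emph{arc} is a smooth map $g:I\to\Omega^m$, with $m\ge1$ and $I$ a nonempty open interval, such that $g_v'(x)\ne0$ and $g_v(x)\ne g_{v'}(x)$ for all $x\in I$, all $v$ and all $v'\ne v$. We call $\sigma\in\cF(\Omega)$ \emph{free} if, for every arc $g$ and every $S\ge1$, the curve
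\begin{equation}\label{eq:Gamma}
\Gamma(x)=\big(g(x),J^S\sigma(g(x))\big)\in\R^{m+mS}
\end{equation}
lies in no real algebraic set of dimension at most $mS$.
\end{defn}

\begin{defn}[Transcendence at a point]\label{def:trans}
We call $\sigma$ \emph{transcendental at} $y\in\Omega^m$ if $mS-\td\Q(J^S\sigma(y))$ is bounded as $S\to\infty$.
\end{defn}

\begin{remark}\label{rem:deriv}
List the numbers $\sigma^{(s)}(y_v)$ in order of increasing $s$. The quantity in Definition \ref{def:trans} counts the terms with $s<S$ that are algebraic over their predecessors. If it is bounded, there is an $s_0$ such that the terms with $s\ge s_0$ are algebraically independent over the field generated by the terms with $s<s_0$. In characteristic zero, derivations extend to every field extension. So there is a derivation $D:\R\to\R$ that vanishes on the terms with $s<s_0$ and takes any prescribed values on the others. Here a derivation is an additive map satisfying the Leibniz rule, with no continuity required.
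\end{remark}

\section{Preparatory Lemmas and Propositions}\label{sec:prep}

Section \ref{ss:free} connects freeness with neurons. Sections \ref{ss:deform} and \ref{ss:pencil} provide the two steps in the proof of Theorem \ref{thm:line}. Section \ref{ss:psi} deals with the function $\psi_*$.

\subsection{Free Activations}\label{ss:free}

\begin{prop}[Freeness implies algebraic independence]\label{prop:indep}
Let $\sigma\in\cF(\Omega)$ be free, and let $g=(g_1,\dots,g_m)$ be the preactivations of a reduced network. Then $g$ is smooth, with values in $\Omega^m$, on a dense open set $O\subseteq\R^d$ that has the following property. For every $S$ and every nonzero real polynomial $Q$, the function $Q\big(x,J^S\sigma(g(x))\big)$ does not vanish identically on any ball in $O$.
\end{prop}

\begin{proof}
We use induction on $m$, and we also require that at each point of $O$ the $g_v$ have distinct values and nonzero differentials. The case $m=0$ is clear.

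Let $O'$ be the set obtained for $g_1,\dots,g_{m-1}$. Then $g_m$ is smooth on $O'$. The polynomials $P_m-c$, for $c\in\R$, and $P_m-P_v$, for $v<m$, are nonzero. By induction, $g_m$ is neither constant nor equal to $g_v$ on any ball in $O'$. Hence $dg_m\ne0$ and $g_m\neq g_v$ for all $v<m$ at every point of a dense open set $O''\subseteq O'$. The map $g_m$ is open on $O''$, so $O=O''\cap g_m^{-1}(\Omega)$ is dense and open.

Suppose that $Q\neq0$ and $Q(x,J^S\sigma(g(x)))=0$ on a ball in $O$. Choose $x^*$ in the ball such that $Q(x^*,\cdot)$ is a nonzero polynomial. Choose $e\in\R^d$ with $dg_v(x^*)e\ne0$ for all $v$. For small $\xi$, the map $\xi\mapsto g(x^*+\xi e)$ is an arc. Its curve \eqref{eq:Gamma} lies in the image of the set $\{(\xi,u):Q(x^*+\xi e,u)=0\}$ under the polynomial map
\[
(\xi,u)\mapsto\Big(\big(P_v(x^*+\xi e,u_{1,0},\dots,u_{v-1,0})\big)_{v=1}^m,\ u\Big).
\]
That set is a proper algebraic subset of $\R^{1+mS}$, so it has dimension at most $mS$. This contradicts freeness.
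\end{proof}

\begin{lemma}\label{lem:freetrans}
If $\sigma$ is free and $g:I\to\Omega^m$ is an arc, then $\sigma$ is transcendental at $g(x)$ for all $x$ outside a meager subset of $I$.
\end{lemma}

\begin{proof}
There are countably many pairs $(S,V)$ in which $V\subseteq\R^{m+mS}$ is an algebraic set defined over $\Q$ with $\dim V\le mS$. For each pair, $\Gamma^{-1}(V)$ is closed in $I$. It has empty interior, because the restriction of an arc to a subinterval is an arc. Let $x$ lie outside all these sets. The rational polynomials vanishing at $\Gamma(x)$ define an algebraic set of dimension at most $\td\Q(\Gamma(x))$. So $\td\Q(\Gamma(x))>mS$, and $\td\Q(J^S\sigma(g(x)))>mS-m$ for every $S$.
\end{proof}

\subsection{Deformation of Relations}\label{ss:deform}

Let $U\subseteq\R^n$ be open. Let $\cR$ be a countable ring of smooth functions on $U$ that contains $\Q$ and the coordinates $z_1,\dots,z_n$, and is closed under partial derivatives. For $p\in U$ put
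\[
I_p=\{f\in\cR:f(p)=0\},\qquad T_p=\{w\in\R^n:df_p(w)=0\text{ for all }f\in I_p\},
\]
and define
\[
E(\cR)=\{z_1(p):p\in U\text{ and }dz_1\text{ vanishes on }T_p\}.
\]

\begin{lemma}\label{lem:deform}
\begin{itemize}
\item[(a)] The set $E(\cR)$ is Lebesgue null. It is countable if all functions in $\cR$ are analytic.
\item[(b)] Let $1\le k<n$ and $z_1(p)\notin E(\cR)$. Suppose that $T_p$ contains a vector whose first $k$ coordinates are zero and whose other coordinates are all nonzero. Then there is a smooth map $\Phi(\tau,\xi)$ from a neighborhood of $0\in\R^2$ to $U$, with $\Phi(0)=p$, such that:
\begin{itemize}
\item[i)] $f\circ\Phi$ has zero Taylor series at $0$ for every $f\in I_p$;
\item[ii)] $\Phi_1,\dots,\Phi_k$ depend only on $\tau$;
\item[iii)] $\partial_\tau\Phi_1(0)\ne0$, and $\partial_\xi\Phi_i(0)\ne0$ for all $i>k$.
\end{itemize}
\end{itemize}
\end{lemma}

\begin{proof}
(a) Given $p$, choose $f_1,\dots,f_r\in I_p$ whose differentials at $p$ form a basis of the span of $\{df_p:f\in I_p\}$. The points at which $f_1,\dots,f_r$ vanish and have independent differentials form a submanifold $M$, with tangent space $T_p$ at $p$. If $dz_1$ vanishes on $T_p$, then $z_1(p)$ is a critical value of $z_1|_M$. Only countably many manifolds $M$ arise, so $E(\cR)$ is null by Sard's theorem.

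For an analytic function $f$, the \L ojasiewicz inequality \cite{Loj} gives $|f-f(q)|^{\alpha}\le C|\nabla f|$ near a critical point $q$, for some $\alpha,C>0$. So all critical points near $q$ have the same value. In the analytic case each $z_1|_M$ therefore has countably many critical values.

(b) Let $K\subseteq\R$ be the fraction field of the ring $\{f(p):f\in\cR\}$. The spaces $T_p$ and $T_p\cap\{w_1=\dots=w_k=0\}$ are defined by linear equations over $K$, so their $K$-points are dense. Choose suitable $K$-points, clear denominators, and lift the entries to $\cR$. This gives vector fields $X,Y$ with coefficients in $\cR$ such that:
\begin{itemize}
\item $X(p)$ and $Y(p)$ belong to $T_p$;
\item the first $k$ coefficients of $X$ are identically zero, and the others are nonzero at $p$;
\item the first coefficient of $Y$ is nonzero at $p$.
\end{itemize}
If $f\in I_p$, then $Xf\in\cR$ and $Xf(p)=df_p(X(p))=0$. So $X$ maps $I_p$ into itself, and so does $Y$. Define $\Phi(\tau,\xi)$ by flowing from $p$ along $Y$ for time $\tau$, and then along $X$ for time $\xi$. Properties ii) and iii) hold by the choice of $X$ and $Y$. For $f\in I_p$ we have $\partial_\tau^i\partial_\xi^j(f\circ\Phi)(0)=(Y^iX^jf)(p)=0$, which is i).
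\end{proof}

\subsection{A Linear Functional Equation}\label{ss:pencil}

Let $\F$ be the fraction field of the ring $\R[[\tau,\xi]]$ of formal power series. In the next lemma, $\beta$ will be a variation of $\psi$, which we can prescribe. The series $\alpha$ and $\gamma$ will be the accompanying variations of $\sigma_0$ and of the parameters, over which we have no control.

\begin{lemma}\label{lem:pencil}
Let $t\in\R[[\tau]]$ be non-constant. Let $h_1,\dots,h_m\in\R[[\tau,\xi]]$ satisfy $h_v(0)=0$ and $\partial_\xi h_v(0)\ne0$. Let $s_0\ge0$, and let $A_{v,s}$ $(1\le v\le m,\ 0\le s<S)$ and $B_1,\dots,B_n$ be elements of $\F$. Suppose that for every $\beta\in(Z^{s_0}\R[[Z]])^m$ there are $\alpha\in\R[[Z]]^m$ and $\gamma\in\R[[\tau]]^n$ with
\begin{equation}\label{eq:pencil}
\sum_{v,s}A_{v,s}\Big(\alpha_v^{(s)}(h_v)+t\,\beta_v^{(s)}(h_v)\Big)+\sum_jB_j\gamma_j=0 .
\end{equation}
Then all the $A_{v,s}$ are zero.
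\end{lemma}

\begin{proof}
By symmetry it suffices to prove that $A_{1,s}=0$ for all $s$. Put $\eta=h_1$. Then $\R[[\tau,\xi]]=\R[[\tau,\eta]]$, and in this proof all partial derivatives refer to the coordinates $(\tau,\eta)$. Put
\[
K=\R((\eta)),\qquad C=\{v:\partial_\tau h_v=0\},\qquad W=\operatorname{span}_K\{A_{v,s}:v\in C,\ s<S\}.
\]
We have $1\in C$, and $f(h_v)\in K$ whenever $v\in C$ and $f\in\R[[Z]]$. We shall prove that $W=0$.

Let $\mathcal S$ be the real vector space of solutions $(\alpha,\beta,\gamma)$ of \eqref{eq:pencil} with $\beta\in(Z^{s_0}\R[[Z]])^m$. For a solution, let $\rho$ be the part of the first sum in \eqref{eq:pencil} that has $v\in C$. It depends linearly on the solution and lies in $W+tW$.

\emph{Step 1: $\rho$ ranges over a finite-dimensional real vector space.}
Let $q$ be $\tau$ or one of the $h_v$ with $v\notin C$. By a $q$-sum we mean a finite sum $\sum_lE_lf_l(q)$ in which the coefficients $E_l\in\F$ are the same for all solutions, while the series $f_l\in\R[[Z]]$ may depend on the solution. By \eqref{eq:pencil}, $\rho$ is a sum of $q$-sums, one for each $q$.

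Call an operator $\partial_\eta+c\,\partial_\tau+e$ with $c,e\in\F$ elementary. By the chain rule, an elementary operator maps $q$-sums to $q$-sums. Since $\partial_\tau q\ne0$, we can form
\[
X_q=\partial_\eta-\frac{\partial_\eta q}{\partial_\tau q}\,\partial_\tau ,
\]
which annihilates every $f(q)$. If $E_1\ne0$, the elementary operator $X_q-X_q(E_1)/E_1$ deletes the first term of $\sum_lE_lf_l(q)$ and changes only the coefficients of its other terms. So a product of elementary operators annihilates the first of our sums. A further product annihilates what has become of the second, and so on. We obtain a product $P$ of $\nu$ elementary operators, independent of the solution, with $P\rho=0$. It has the form
\[
P=\partial_\eta^{\nu}+\sum_{i\ge 0,\ j<\nu}p_{ij}\,\partial_\tau^i\partial_\eta^j,\qquad p_{ij}\in\F .
\]

Choose a $K$-basis $e_1,\dots,e_r$ of $W+tW$, and write $\rho=\sum_l\rho_le_l$ with $\rho_l\in K$. Since $\partial_\tau\rho_l=0$, the equation $P\rho=0$ reads
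\[
\sum_l\rho_l^{(\nu)}e_l+\sum_l\sum_{j<\nu}\rho_l^{(j)}e_{lj}=0
\]
with fixed $e_{lj}\in\F$. Apply $K$-linear maps $\pi_i:\F\to K$ satisfying $\pi_i(e_l)=\delta_{il}$. We get
\[
\rho_i^{(\nu)}+\sum_l\sum_{j<\nu}\pi_i(e_{lj})\,\rho_l^{(j)}=0,\qquad 1\le i\le r.
\]
This is a monic linear differential system over $K$, whose field of constants is $\R$. Its solutions in $K^r$ form a real vector space of dimension at most $r\nu$.

\emph{Step 2: $tW\subseteq W$.}
By Step 1, the solutions with $\rho=0$ have finite codimension in $\mathcal S$. By hypothesis, $\mathcal S$ projects onto $(Z^{s_0}\R[[Z]])^m$. So the tuples $\beta$ that occur in a solution with $\rho=0$ form a subspace of finite codimension.

Fix $v\in C$. This subspace contains $S$ linearly independent tuples whose only nonzero entry is the $v$-th. Call these entries $f_1,\dots,f_S$. The terms of $\rho$ that involve $\alpha$ lie in $W$, so $\rho=0$ gives
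\[
\sum_{s<S}f_i^{(s)}(h_v)\cdot tA_{v,s}\in W,\qquad 1\le i\le S.
\]
The Wronskian $\det(f_i^{(s)})$ is a nonzero series, and it remains nonzero after we substitute $h_v$. The matrix $(f_i^{(s)}(h_v))$ is therefore invertible over $K$. Hence $tA_{v,s}\in W$ for every $s$.

\emph{Step 3.}
If $W\ne0$, the Cayley--Hamilton theorem for multiplication by $t$ on $W$ shows that $t$ is algebraic over $K$. The derivation $\partial_\tau$ vanishes on $K$, and so on every element of $\F$ that is algebraic over $K$. But $\partial_\tau t\ne0$. Hence $W=0$.
\end{proof}

\subsection{A Sigmoidal Liouville Function}\label{ss:psi}

\begin{prop}\label{prop:psi}
The function $\psi_*$ of \eqref{eq:psi} is transcendental at every $y\in\R^m$ with distinct coordinates.
\end{prop}

\begin{proof}
Put $c_k=2^{-2^{k^2}}$, $\Lambda(Z)=\sum_{k\ge1}c_kZ^k$ and $\ell(x)=(1+e^{-x})^{-1}$, so that $\psi_*=\Lambda\circ\ell$. The numbers $z_v=\ell(y_v)$ are distinct and lie in $(0,1)$. Since $\ell'=\ell(1-\ell)$, the number $\psi_*^{(s)}(y_v)$ is $(z_v-z_v^2)^s\Lambda^{(s)}(z_v)$ plus a $\Z[z_v]$-linear combination of lower derivatives of $\Lambda$ at $z_v$. Thus
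\[
\Q\big(z,J^S\psi_*(y)\big)=\Q(\omega),\qquad\text{where }\omega=\big(z,J^S\Lambda(z)\big).
\]
It suffices to show that $r:=\td\Q(\omega)$ is at least $M:=mS$, for then the quantity in Definition \ref{def:trans} is at most $m$.

Suppose that $r\le M-1$. Below, $k$ is large and $C$ denotes constants independent of $k$. The norm $\|f\|$ of a polynomial is the sum of the absolute values of its coefficients.

\emph{Step 1: approximate coefficients of $\Lambda$ inside $\Q(\omega)$.}
Let
\[
R_k(Z)=Z^{-k-1}\Big(\Lambda(Z)-\sum_{j\le k}c_jZ^j\Big)=\sum_{i\ge1}c_{k+i}Z^{i-1}.
\]
Let $\sum_{i=1}^M\mu_iZ^{i-1}$ be the Hermite interpolation polynomial that has the same derivatives of order less than $S$ as $R_k$ at $z_1,\dots,z_m$. The vector $\mu$ is obtained from $J^SR_k(z)$ by a matrix over $\Q(z)$ that does not depend on $k$. Interpolation reproduces polynomials of degree less than $M$, so $|\mu_i-c_{k+i}|\le Cc_{k+M+1}$. In particular,
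\begin{equation}\label{eq:mu}
\tfrac12c_{k+i}\le\mu_i\le2c_{k+i}<1,\qquad 1\le i\le M.
\end{equation}
Now differentiate the first expression for $R_k$, and note that $c_j/c_k\in\Z$ for $j\le k$. We see that $\mu_i=f_i(\omega)/f_0(\omega)$, where $f_0,\dots,f_M$ are integer polynomials with
\[
\deg f_i\le Ck,\qquad\|f_i\|\le k^C/c_k\le c_k^{-2}.
\]
For $f_0(\omega)$ one takes $c_k^{-1}(z_1\cdots z_m)^{k+S}$ times a common denominator of the interpolation matrix.

\emph{Step 2: a small polynomial vanishing at $\mu$.}
Fix a transcendence basis $\zeta=(\zeta_1,\dots,\zeta_r)$ of $\Q(\omega)$ and a basis of $\Q(\omega)$ over $\Q(\zeta)$. Multiplication by each entry of $\omega$ is then a matrix over $\Z[\zeta]$ divided by a common nonzero $q\in\Z[\zeta]$. If $f$ is an integer polynomial of degree at most $e$, with $e\ge1$, then multiplication by $q^ef(\omega)$ is a matrix over $\Z[\zeta]$. Its entries have degree at most $Ce$ and norm at most $C^e\|f\|$.

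Put $\Delta=k^M$. We look for a homogeneous $Q^*\in\Z[X_0,\dots,X_M]$ of degree $\Delta$ such that $Q^*(f_0(\omega),\dots,f_M(\omega))=0$. Apply the preceding paragraph to each monomial in the $f_i$, with a common $e\le Ck\Delta$. The condition becomes a system of at most $C(k\Delta)^{M-1}$ homogeneous linear equations, with integer coefficients bounded by $c_k^{-3\Delta}$. The number $n$ of unknowns satisfies $\Delta^M/M!\le n\le(\Delta+1)^M$. For large $k$ it is at least twice the number of equations.

Siegel's lemma \cite[\S2.9]{BG} says that such a system, with coefficients bounded by $B\ge1$, has a nonzero integer solution bounded by $nB$. Setting $X_0=1$, we obtain a nonzero $Q\in\Z[X_1,\dots,X_M]$ with
\[
Q(\mu)=0,\qquad\deg Q\le\Delta,\qquad\|Q\|\le n^2c_k^{-3\Delta}\le c_k^{-4\Delta}.
\]

\emph{Step 3: one monomial dominates.}
Let $X^a$ be the monomial of $Q$ for which $(a_M,\dots,a_1)$ is lexicographically least. For any other monomial $X^{a'}$ of $Q$, let $i$ be the largest index with $a_i'\ne a_i$, so that $a_i'>a_i$. By \eqref{eq:mu} and the inequality $c_{k+i}\le c_{k+i-1}^{4^k}$,
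\[
\frac{\mu^{a'}}{\mu^a}\le\mu_i\prod_{j<i}\mu_j^{-a_j}\le2c_{k+i}\Big(\frac2{c_{k+i-1}}\Big)^{\Delta}\le2^{\Delta+1}c_k^{\,4^k-\Delta}<c_k^{4\Delta}
\]
for large $k$. The coefficient of $X^a$ is a nonzero integer, and the other terms of $Q(\mu)$ have total size less than $\mu^a$. So $Q(\mu)\ne0$, a contradiction.
\end{proof}

\section{Theory of Neurons Along a Line of Activations}\label{sec:main}

We first determine the directions along which every activation becomes free.

\begin{thm}[Lines of activations]\label{thm:line}
For $\psi\in\cF(\Omega)$ the following are equivalent.
\begin{itemize}
\item[(a)] $\psi$ is free.
\item[(b)] For every arc $g:I\to\Omega^m$, the function $\psi$ is transcendental at $g(x)$ for all $x$ outside a meager subset of $I$.
\item[(c)] For every $\sigma_0\in\cF(\Omega)$, the set of $t\in\R$ for which $\sigma_0+t\psi$ is not free is Lebesgue null. It is countable if $\sigma_0$ and $\psi$ are analytic on $\Omega$.
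\end{itemize}
These conditions hold for $\psi=\psi_*$.
\end{thm}

\begin{proof}
Lemma \ref{lem:freetrans} shows that (a) implies (b), and Proposition \ref{prop:psi} gives (b) for $\psi_*$. Multiplication by a nonzero constant preserves freeness, so (c) with $\sigma_0=0$ implies (a).

Assume (b) and fix $\sigma_0$. For $m,N\ge1$, consider $\R\times\R^N\times\Omega^m$ with coordinates $(t,\kappa,y)$. Let $\cR_{m,N}$ be the ring generated over $\Q$ by the coordinates and all the functions $\sigma_0^{(s)}(y_v)$ and $\psi^{(s)}(y_v)$. By Lemma \ref{lem:deform}(a), the set
\[
E=\bigcup_{m,N}E(\cR_{m,N})
\]
is null, and it is countable in the analytic case. Let $t_0\notin E$, and suppose that $\sigma=\sigma_0+t_0\psi$ is not free. Choose an arc $g:I\to\Omega^m$ and an integer $S$ for which the curve $\Gamma$ of \eqref{eq:Gamma} lies in an algebraic set of dimension at most $mS$.

\emph{Step 1: equations for the curve.}
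Among the algebraic sets that contain the image under $\Gamma$ of some open subinterval, take one, $V$, of least dimension. Then $\dim V\le mS$. One of the finitely many irreducible components of $V$ contains the image of a smaller subinterval, so we may assume that $V$ is irreducible. By minimality, this image is not contained in the singular set of $V$. After shrinking $I$, we thus have polynomials $F_1,\dots,F_m$ in $(y,u)$ that vanish on $\Gamma(I)$ and have independent differentials at each of its points.

Let $\kappa_0\in\R^N$ list their coefficients. Treating the coefficients as variables, we write $F_i(\kappa;y,u)\in\Z[\kappa,y,u]$. The functions
\[
G_i(t,\kappa,y)=F_i\big(\kappa;\,y,\,J^S\sigma_0(y)+tJ^S\psi(y)\big)
\]
belong to $\cR=\cR_{m,N}$ and vanish along $p(x)=(t_0,\kappa_0,g(x))$.

\emph{Step 2: deformation.}
For each $f\in\cR$, the zero set of $f\circ p$ has nowhere dense boundary in $I$. By (b) and Baire's theorem, there is an $x_0$ outside all these boundaries such that $\psi$ is transcendental at $y^0=g(x_0)$. Every $f\in\cR$ that vanishes at $p(x_0)$ then vanishes at $p(x)$ for all $x$ near $x_0$. Hence $(0,0,g'(x_0))\in T_{p(x_0)}$, and Lemma \ref{lem:deform}(b) applies with $k=N+1$.

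Write the Taylor series of the resulting map $\Phi$ as $(t(\tau),\kappa(\tau),y^0+h(\tau,\xi))$. From now on $t$ and $\kappa$ denote these series. The series $t$ is non-constant, $h_v(0)=0$, and $\partial_\xi h_v(0)\ne0$. Let $a_v,b_v\in\R[[Z]]$ be the Taylor series of $\sigma_0$ and $\psi$ at $y_v^0$, and put
\[
U_{v,s}=a_v^{(s)}(h_v)+t\,b_v^{(s)}(h_v)\qquad(s\ge0).
\]
Since $G_i\circ\Phi$ has zero Taylor series, we have in $\R[[\tau,\xi]]$
\begin{equation}\label{eq:formal}
F_i\big(\kappa;\,y^0+h,\,(U_{v,s})_{s<S}\big)=0,\qquad1\le i\le m.
\end{equation}
All partial derivatives of $F_i$ below are evaluated at the arguments in \eqref{eq:formal}. Define an $m\times m$ matrix by
\begin{equation}\label{eq:M}
M_{iv}=\frac{\partial F_i}{\partial y_v}+\sum_{s<S}\frac{\partial F_i}{\partial u_{v,s}}\,U_{v,s+1}.
\end{equation}
Differentiating \eqref{eq:formal} with respect to $\xi$ gives $\sum_vM_{iv}\,\partial_\xi h_v=0$. So the matrix is singular over $\F$, and there is a nonzero $\lambda\in\F^m$ with $\sum_i\lambda_iM_{iv}=0$ for all $v$. Put
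\[
A_{v,s}=\sum_i\lambda_i\frac{\partial F_i}{\partial u_{v,s}} .
\]
These elements are not all zero. Otherwise \eqref{eq:M} would give $\sum_i\lambda_i\,\partial F_i/\partial y_v=0$ as well, and the Jacobian matrix of $F$ with respect to $(y,u)$ would have rank less than $m$ over $\F$. But by Step 1, one of its $m\times m$ minors has a nonzero constant term.

\emph{Step 3: linearization.}
A derivation $D$ of $\R$ acts on power series coefficient by coefficient. This action is a derivation, it commutes with $d/dZ$, and
\[
D\big(f(h_v)\big)=(Df)(h_v)+f'(h_v)\,Dh_v\qquad\text{for }f\in\R[[Z]].
\]
The last identity holds because $h_v(0)=0$, so that each of its coefficients involves only finitely many terms of $f$.

Take $s_0$ from Remark \ref{rem:deriv}, for $\psi$ at $y^0$. Given any $\beta\in(Z^{s_0}\R[[Z]])^m$, that remark provides a derivation $D$ with $Db_v=\beta_v$ for all $v$. Put $\alpha_v=Da_v$. Then
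\[
DU_{v,s}=U_{v,s+1}\,Dh_v+\alpha_v^{(s)}(h_v)+t\,\beta_v^{(s)}(h_v)+b_v^{(s)}(h_v)\,Dt .
\]
Apply $D$ to \eqref{eq:formal}, multiply by $\lambda_i$ and sum over $i$. The coefficient of $Dh_v$ is $\sum_i\lambda_iM_{iv}=0$. What remains is
\begin{multline*}
\sum_{v,s}A_{v,s}\Big(\alpha_v^{(s)}(h_v)+t\,\beta_v^{(s)}(h_v)\Big)
+\Big(\sum_{v,s}A_{v,s}b_v^{(s)}(h_v)\Big)Dt\\
+\sum_j\Big(\sum_i\lambda_i\frac{\partial F_i}{\partial\kappa_j}\Big)D\kappa_j
+\sum_v\Big(\sum_i\lambda_i\frac{\partial F_i}{\partial y_v}\Big)Dy_v^0=0 .
\end{multline*}
Here $Dt$, $D\kappa_j$ and $Dy_v^0$ lie in $\R[[\tau]]$, and the factors multiplying them do not depend on $D$. So this is an equation of the form \eqref{eq:pencil}, and it has a solution for every $\beta$. Lemma \ref{lem:pencil} gives $A_{v,s}=0$ for all $v$ and $s$, contrary to Step 2. Thus $\sigma_0+t_0\psi$ is free.
\end{proof}

We can now state the main result in full.

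\begin{thm}[Independence of neurons]\label{thm:main}
Let $\sigma_0\in\cF(\Omega)$ be arbitrary, and let $\psi\in\cF(\Omega)$ be free, for example $\psi=\psi_*$. There is a Lebesgue null set $E\subset\R$, countable if $\sigma_0$ and $\psi$ are analytic on $\Omega$, such that for every $t\notin E$ the activation $\sigma=\sigma_0+t\psi$ is free and has the following properties. They hold for every $d$ and every nonempty open set $B\subseteq\R^d$.
\begin{itemize}
\item[(a)] In every reduced network, the functions $x_1,\dots,x_d$ and $\sigma^{(s)}(g_v)$, for $1\le v\le m$ and $s\ge0$, are defined on a dense open subset of $B$ and are algebraically independent over $\R$ there.
\item[(b)] In every fully-connected NN, with or without bias, and for every parameter $\theta$, the neurons $\{H_j^{(L-1)}(\theta,\cdot)\}_{j=1}^{m_{L-1}}$ are linearly independent on $B$ if and only if
\begin{itemize}
\item[i)] the pairs $(\tw_j^{(L-1)},\tb_j^{(L-1)})$ are distinct, and
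\item[ii)] at most one $j$ has $\tw_j^{(L-1)}=0$, and $\sigma(\tb_j^{(L-1)})\ne0$ for that $j$.
\end{itemize}
\item[(c)] The output $H(\theta,\cdot)$ vanishes on $B$ if and only if $\sum_{j\in C}a_j=0$ for every class $C$ of layer $L-1$, and $b+\sum_{j\text{ dead}}a_j\sigma(\tb_j^{(L-1)})=0$.
\end{itemize}
\end{thm}

\begin{proof}
Take $E$ from Theorem \ref{thm:line}(c). Then (a) is Proposition \ref{prop:indep}. By (a) and Remark \ref{rem:classes}, the constant $1$ and the functions of the classes are linearly independent on $B$. Each neuron is either the function of its class or the constant $\sigma(\tb_j^{(l)})$. Statements (b) and (c) follow.
\end{proof}

\begin{remark}
When the non-constant neurons of layer $L-2$ are distinct, conditions i) and ii) are those of \cite[Theorem 4.1]{Zhang}. Part (c) says that the zero set of the parametrization is minimal, in the terminology of that paper. Adding a constant does not affect Definition \ref{def:trans}, so $\psi_*-\psi_*(0)$ is also free. This direction preserves the normalization $\sigma(0)=0$.
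\end{remark}

\subsection{Genericity and Identifiability}

Let $\cC$ be the set of $\sigma\in C^\infty(\R)$ for which property (a) of Theorem \ref{thm:main} fails. Every $\sigma\notin\cC$ also has properties (b) and (c). Recall from \cite{HSY} that a Borel set has prevalent complement if it meets every line parallel to some fixed nonzero vector in a null set.

\begin{cor}\label{cor:generic}
\begin{itemize}
\item[(a)] For every $\sigma_0\in C^\infty(\R)$, every $S$ and every $\varepsilon>0$, there is a smooth $\sigma\notin\cC$ with $\sum_{s\le S}\sup_\R|\sigma^{(s)}-\sigma_0^{(s)}|<\varepsilon$. It can be chosen analytic if $\sigma_0$ is analytic, and increasing if $\sigma_0$ is increasing.
\item[(b)] Let $\mathcal X$ be a Fr\'echet space that is continuously embedded in $C^\infty(\R)$ and contains $\psi_*$. Then $\mathcal X\setminus\cC$ is a dense $G_\delta$ set and is prevalent.
\end{itemize}
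\end{cor}

\begin{proof}
For (a), take $\sigma_0+t\psi_*$ with a small positive $t\notin E$.

For (b), fix $d$, $m$, $S$ and a bound on the degrees. The tuples $(P_1,\dots,P_m,Q)$ that consist of a reduced network and a nonzero polynomial form an open subset of a Euclidean space. This subset is a countable union of compact sets. Fix one of them and a ball with rational center and radius. The set of $\sigma$ for which $Q(x,J^S\sigma(g(x)))$ vanishes on the ball, for some tuple in the compact set, is closed in $C^\infty(\R)$. So $\cC$ is an $F_\sigma$ set. By Theorem \ref{thm:main}, it meets every line parallel to $\psi_*$ in a null set. Its complement in $\mathcal X$ is therefore dense and prevalent.
\end{proof}

Call a fully-connected NN \emph{irreducible} if, in each hidden layer, the vectors $w_j^{(l)}$ are nonzero, the pairs $(w_j^{(l)},b_j^{(l)})$ are distinct, and every neuron has a nonzero outgoing weight. Part (a) below uses the amalgamation argument of \cite{VB1}. Part (b) is a deep analogue of Fukumizu's theorem \cite{Fuk} on the Fisher information of two-layer networks.

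\begin{cor}
Let $\sigma$ be free.
\begin{itemize}
\item[(a)] Two irreducible networks whose outputs agree on a nonempty open set have the same depth and widths. Their parameters agree up to permutations within the hidden layers.
\item[(b)] If $\Omega=\R$, then for an irreducible network the partial derivatives $\partial H/\partial\theta_i$ are linearly independent functions of $x$.
\end{itemize}
\end{cor}

\begin{proof}
(a) Place the hidden layers of the two networks side by side, with a common input and zero weights between the networks, and form the classes of Definition \ref{def:nn}. By induction on the layer, no neuron is dead and each class contains at most one neuron of each network.

By Proposition \ref{prop:indep}, the two outputs are the same affine form in the classes. All output weights are nonzero, so the two last hidden layers occupy the same classes. In particular the depths agree. Suppose that layer $l\ge2$ of the two networks occupies the same classes. Then layer $l-1$ of either network occupies exactly the classes that have a nonzero merged weight into one of them. By downward induction, the classes match the neurons of the two networks in every layer. Matched neurons have equal weights and biases.

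(b) By Proposition \ref{prop:indep}, we may treat the $x_i$, the $\sigma(g_v)$ and the $\sigma'(g_v)$ as indeterminates. For a hidden neuron $v$, let $\Pi_v$ be the sum, over all paths from $v$ to the output, of the product of the weights and of the factors $\sigma'(g_{v'})$ for the hidden neurons $v'$ on the path, including $v$. For the output node put $\Pi_v=1$.

A linear combination of the $\partial H/\partial\theta_i$ equals $\sum_v\Pi_vL_v$. Here $L_v$ is an affine form in the layer below $v$, and the coefficients of the $L_v$ are those of the combination. By irreducibility each $\Pi_v$ is nonzero. A monomial in the $\sigma'(g_{v'})$ determines its path, so different $\Pi_v$ have no monomial in common. The sum therefore vanishes only if every $L_v$ is zero.
\end{proof}

\section{Miscellaneous Results}\label{sec:misc}

\subsection{Commonly Used Activations}

For the usual choices of $\sigma_0$, the only possible exception is $t=0$.

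\begin{prop}\label{prop:common}
Suppose that, on each component of $\Omega$, the function $\sigma_0$ is analytic and satisfies a nontrivial algebraic differential equation. Then $\sigma_0+t\psi_*$ is free for every $t\ne0$. This applies to polynomials, Sigmoid, Tanh, Softplus, Swish, GELU, sine, ReLU and ELU.
\end{prop}

\begin{proof}
Fix a component, and let $K_0$ be the field generated by the coefficients of the equation. Take an equation over $K_0$ of least order, and of least degree in its highest derivative. Differentiating it expresses all higher derivatives of $\sigma_0$ rationally in terms of $x$ and finitely many derivatives. So the domain $K_0[x,\sigma_0,\sigma_0',\dots]$ has finite transcendence degree over $\Q$. The same then holds for its image under evaluation at a point.

Let $y\in\Omega^m$ have distinct coordinates. By the above, $t$ and all the $\sigma_0^{(s)}(y_v)$ lie in a field $K$ of finite transcendence degree. For $\sigma=\sigma_0+t\psi_*$ we have $K(J^S\sigma(y))=K(J^S\psi_*(y))$, so
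\[
\td\Q(J^S\sigma(y))\ge\td\Q(J^S\psi_*(y))-\td K.
\]
By Proposition \ref{prop:psi}, $\sigma$ is transcendental at $y$. By Theorem \ref{thm:line}, it is free.
\end{proof}

\subsection{Countably Many Exceptions Can Occur}

In Theorem \ref{thm:main}, ``countable'' cannot be replaced by ``finite'' or by ``nowhere dense''.

\begin{prop}
Let $t_1,t_2,\dots$ be any bounded sequence. There is a continuous $\sigma_0$, analytic on $\R\setminus\Z$, such that property (b) of Theorem \ref{thm:main} fails for every $\sigma_0+t_i\psi_*$, even with $B=\R$.
\end{prop}

\begin{proof}
Put $\sigma_0=-t_i\psi_*$ on $[2i,2i+1]$ for $i\ge1$. Extend it continuously so that it is affine between these intervals and constant on $(-\infty,2]$. The function $\sigma=\sigma_0+t_i\psi_*$ is bounded and vanishes on $[2i,2i+1]$. For small $\varepsilon>0$, the neuron $\sigma(\varepsilon\sigma(x)+2i+\frac12)$ is identically zero, although its merged weight is nonzero.
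\end{proof}

\subsection{Rational Activations Are Not Enough}

A polynomial activation cannot work for all widths, since its translates span a finite-dimensional space. Rational activations also fail, already with two hidden layers. In particular, $\psi_*$ cannot be replaced by a rational function.

\begin{prop}
Let $\sigma$ be a real rational function without real poles. There is a three-layer NN, with nonzero weight vectors and distinct pairs $(w_j^{(l)},b_j^{(l)})$ in both hidden layers, whose neurons $H_j^{(2)}$ are linearly dependent on $\R$.
\end{prop}

\begin{proof}
Put $\delta=(\deg\sigma)^2$ and $n=5\delta+2$. For $1\le j\le n$, the function $f_j(x)=\sigma(\sigma(x)+j)$ is rational of degree at most $\delta$ and has no real poles.

The group $G$ of real maps $x\mapsto wx+b$ with $w>0$ acts transitively on the upper half-plane. Choose a finite set $A\subset G$ such that every pole of every $f_j$ in the upper half-plane has the form $a(\sqrt{-1})$ with $a\in A$. The group $G$ is solvable, and hence amenable as a discrete group. By F\o lner's criterion \cite{Fol}, there is a nonempty finite set $F\subset G$ with $|FA|\le2|F|$.

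Consider the $n|F|$ functions $f_j\circ\varphi^{-1}$ with $\varphi\in F$. Their poles have order at most $\delta$ and lie in a common set of at most $2|F|$ conjugate pairs. Their polynomial parts have degree at most $\delta$. By partial fractions, they lie in a real vector space of dimension at most
\[
4\delta|F|+\delta+1<n|F|,
\]
so they are linearly dependent. They form the second hidden layer of a network whose first hidden layer is $\{\sigma(\varphi^{-1}(x))\}_{\varphi\in F}$. The neuron indexed by $(\varphi,j)$ has the unit weight vector $e_\varphi$ and the bias $j$, so the parameters are as required.
\end{proof}

\section{Discussion and Conclusion}

The description of linear dependence that Zhang obtained for specially constructed activations holds at all but countably many points of every line of analytic activations parallel to $\psi_*$. A single scalar drawn from any non-atomic distribution thus removes, with probability one, all non-trivial relations in all architectures. For smooth activations the same is true if the distribution has a density.

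The theorem does not decide whether a given value of $t$, such as $t=0$, is exceptional for a given $\sigma_0$, apart from the cases in Proposition \ref{prop:common}. We also leave two questions open. The first is whether the exceptional set can be infinite when $\sigma_0$ is analytic on all of $\R$. The second concerns the direction. A free function satisfies no algebraic differential equation, so it cannot be elementary. An elementary direction might still suffice for the linear statements (b) and (c) of Theorem \ref{thm:main}.

\end{document}
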